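# A Short Proof of Identification in Noisy Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonhomme and Robin (2009) proved that moments of order two to four identify the loadings of a linear model with independent, skewed or kurtotic factors, under rank conditions on the loadings and a known pattern of zeros in the error cumulants. We give a short, self-contained proof of their theorem at full strength. It uses no whitening, no eigenvectors and no bases of null spaces. With kurtotic factors, the loadings are obtained without first identifying the error moments. With skewed factors, one of the original rank conditions turns out to follow from the others.

**JEL codes:** C14, C38.

**Keywords:** noisy ICA, factor models, cumulants, identification.

## 1 Introduction

In noisy Independent Component Analysis (ICA), $L$ measurements are generated by $K$ independent factors and an additive error:

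$$\mathbf Y=\mathbf\Lambda\mathbf X+\mathbf U. \tag{1}$$

When $\mathbf U=0$, a full-column-rank matrix $\mathbf\Lambda$ is determined up to the scale and order of its columns as soon as at most one factor is Gaussian (Comon, 1994). Non-Gaussian errors complicate matters, because they can enter the cumulants of $\mathbf Y$ at every order.

Bonhomme and Robin (2009, "BR" hereafter) assume that an error cumulant vanishes whenever it involves a pair of indices from a known set $\mathcal J$. Their main theorem, which combines their Theorems 1 to 4, identifies $K$, the error cumulants and $\mathbf\Lambda$ when the factors are kurtotic or skewed and suitable rank conditions hold. Their proof follows their estimator. It builds linear systems for the error cumulants from bases of null spaces, and establishes the ranks of these systems by contradiction. It then removes the errors, whitens the remaining cumulants, and proves that a joint diagonalization problem has a unique solution.

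Much of this is unnecessary for identification. Here is the whole argument for the loadings when the factors are kurtotic and both $\mathbf\Lambda$ and the matrix $[\lambda_{\ell k}\lambda_{mk}]_{(\ell,m)\in\mathcal J,\,k}$ have rank $K$.

> The matrices $[\mathrm{Cum}(Y_i,Y_j,Y_\ell,Y_m)]_{i,j}$, $(\ell,m)\in\mathcal J$, are free of error, and they span the $K$-dimensional space $\{\mathbf{\Lambda D\Lambda}^{\mathrm T}:\mathbf D\text{ diagonal}\}$. If loadings $\boldsymbol\mu_1,\dots,\boldsymbol\mu_K$ fit the same moments, the span of the $K$ matrices $\boldsymbol\mu_k\boldsymbol\mu_k^{\mathrm T}$ contains this space, so they form a basis of it. Since $\mathbf{\Lambda D\Lambda}^{\mathrm T}$ has the rank of $\mathbf D$, we get $\boldsymbol\mu_k=c_k\boldsymbol\lambda_k$ after reordering. The covariances indexed by $\mathcal J$ give $\sum_k(c_k^2-1)\lambda_{\ell k}\lambda_{mk}=0$, so $c_k=\pm1$.

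Two approaches have already shortened the error-free part of the problem. The first works with Hessians of cumulant polynomials, either after whitening (Mesters and Zwiernik, 2024) or through the eigenvectors of a pair of Hessians (Jiang, 2025). The second looks for the rank-one elements of a space of matrices. It goes back to Cardoso (1991) and is close to Jennrich's uniqueness theorem (Harshman, 1970); see also De Lathauwer *et al.* (2007) and Kileel and Pereira (2019). We follow the second approach. In particular, the rank-one observation in our Lemma 1 and the treatment of one exceptional factor in our Theorem 4 appear in Wang and Seigal (2026, Example 1.6 and Theorem 2.5).

These arguments start from a higher-order cumulant tensor with no error term. Guo *et al.* (2021) allow missing entries, using generating polynomials, for $K$ up to about $L/2$. We know of no proof of the full noisy theorem other than BR's. The shortest one that we can assemble from earlier work keeps their identification of the errors and appends a rank-one argument.

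Our proof simplifies that combination too. First, we apply the rank-one argument directly to the uncontaminated cumulants and fix the scale on $\mathcal J$, so that kurtotic loadings need no error-removal step. Second, we identify error moments by looking at the difference between two solutions. For kurtotic factors this difference is zero by the very definition of the rank condition. For skewed factors it can have no first nonzero column, an argument that also dispenses with one of BR's hypotheses.

Section 2 sets up the model. Section 3 states the results, with Theorems 1 to 4 numbered as in BR, and Section 4 concludes. All proofs are in the Appendix. BR's estimator and its asymptotic distribution are separate matters that we do not revisit.

## 2 Model and moment restrictions

### 2.1 The model

Write $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_K$ for the columns of the real $L$-by-$K$ matrix $\mathbf\Lambda=[\lambda_{\ell k}]$. We maintain BR's two assumptions on model (1).

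**Assumption A1** *The vectors $\mathbf X$ and $\mathbf U$ are centered and have finite fourth moments. The variables $X_1,\dots,X_K$ and the vector $\mathbf U$ are mutually independent, and $\mathrm{Var}(X_k)=1$ for each $k$.*

**Assumption A2** *For a known nonempty set $\mathcal J$ of $J$ pairs $(\ell,m)$ with $\ell<m$,*

$$\mathrm{Cum}(U_\ell,U_m)=\mathrm{Cum}(U_i,U_\ell,U_m)=\mathrm{Cum}(U_i,U_j,U_\ell,U_m)=0$$

*whenever $(\ell,m)\in\mathcal J$, whatever the indices $i$ and $j$.*

Let $\kappa_p$ denote the univariate cumulant of order $p$. A factor is *skewed* if $\kappa_3(X_k)\ne0$ and *kurtotic* if $\kappa_4(X_k)\ne0$.

To handle all of BR's cases together, fix a nonempty set $\mathcal P\subseteq\{3,4\}$. The *observed orders* are 2 and the elements of $\mathcal P$. A factor is *detectable* if $\kappa_p(X_k)\neq0$ for some $p\in\mathcal P$. Depending on $\mathcal P$, this means skewed, kurtotic, or at least one of the two.

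A *rival* is a model $\mathbf Y'=\mathbf\Lambda'\mathbf X'+\mathbf U'$ with $K'\le K$ factors that satisfies A1 and A2 with the same $\mathcal J$, and whose measurements have the same cumulants as $\mathbf Y$ at the observed orders. No rank or non-Gaussianity condition is imposed on a rival. We mark its quantities with a prime and call its columns $\boldsymbol\mu_1,\dots,\boldsymbol\mu_{K'}$.

A quantity is *identified* if all rivals share it. For $\mathbf\Lambda$, this is understood up to the signs and order of the columns. Every alternative representation in BR's sense is a rival with $K'=K$.

### 2.2 Moment restrictions

The *cumulant matrices* of a random vector $\mathbf Z\in\mathbb R^L$ are the symmetric matrices

$$\mathbf\Sigma_{\mathbf Z}=[\mathrm{Cum}(Z_i,Z_j)]_{i,j},\qquad \mathbf\Gamma_{\mathbf Z}(\ell)=[\mathrm{Cum}(Z_i,Z_j,Z_\ell)]_{i,j},$$

$$\mathbf\Omega_{\mathbf Z}(\ell,m)=[\mathrm{Cum}(Z_i,Z_j,Z_\ell,Z_m)]_{i,j}.$$

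We write $\mathbf M_{\mathbf Z}$ for any one of them. Cumulants are multilinear and add over independent vectors, so A1 gives

$$\mathbf\Sigma_{\mathbf Y}-\mathbf\Sigma_{\mathbf U}=\sum_k\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T},\tag{2}$$

$$\mathbf\Gamma_{\mathbf Y}(\ell)-\mathbf\Gamma_{\mathbf U}(\ell)=\sum_k\lambda_{\ell k}\,\kappa_3(X_k)\,\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T},\tag{3}$$

$$\mathbf\Omega_{\mathbf Y}(\ell,m)-\mathbf\Omega_{\mathbf U}(\ell,m)=\sum_k\lambda_{\ell k}\lambda_{mk}\,\kappa_4(X_k)\,\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T}.\tag{4}$$

Independence is used only through these identities. Define

$$\mathcal D=\mathrm{span}\{\boldsymbol\lambda_1\boldsymbol\lambda_1^{\mathrm T},\dots,\boldsymbol\lambda_K\boldsymbol\lambda_K^{\mathrm T}\},\qquad \mathcal C=\mathrm{span}\{\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_K\}.$$

Every difference $\mathbf M_{\mathbf Y}-\mathbf M_{\mathbf U}$ belongs to $\mathcal D$, and so has its columns in $\mathcal C$.

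As cumulants are symmetric in their arguments, A2 can be read in two ways. First, every $\mathbf M_{\mathbf U}$ *vanishes on* $\mathcal J$: its $(\ell,m)$ entry is zero for $(\ell,m)\in\mathcal J$. Second, let $\boldsymbol\gamma_{\mathbf Y}(\ell,m)$ be column $m$ of $\mathbf\Gamma_{\mathbf Y}(\ell)$. Then, for $(\ell,m)\in\mathcal J$,

$$\mathbf\Omega_{\mathbf Y}(\ell,m)=\sum_k\lambda_{\ell k}\lambda_{mk}\,\kappa_4(X_k)\,\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T},\qquad \boldsymbol\gamma_{\mathbf Y}(\ell,m)=\sum_k\lambda_{\ell k}\lambda_{mk}\,\kappa_3(X_k)\,\boldsymbol\lambda_k.\tag{5}$$

We call the matrices in (5) the *clean matrices*. The *clean vectors* are the vectors in (5) if $3\in\mathcal P$, together with the columns of the clean matrices if $4\in\mathcal P$.

Lastly, let $\mathbf Q_{\mathcal J}$ be the $J$-by-$K$ matrix with entries $\lambda_{\ell k}\lambda_{mk}$, $(\ell,m)\in\mathcal J$. The vector $\mathbf Q_{\mathcal J}\mathbf d$ lists the entries of $\sum_kd_k\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T}$ on $\mathcal J$. The condition $\operatorname{rank}\mathbf Q_{\mathcal J}=K$ therefore says exactly that

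$$\sum_kd_k\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T}\ \text{ vanishes on }\mathcal J\quad\Longrightarrow\quad\mathbf d=0.\tag{6}$$

## 3 Identification results

We take in turn the number of factors, the error moments and the loadings.

### 3.1 Identification of the number of factors

**Theorem 1** *Let $\mathbf Q_{\mathcal J}$ have rank $K$.*

*(i) If $4\in\mathcal P$ and every factor is kurtotic, the clean matrices span $\mathcal D$, which has dimension $K$. Both $K$ and $\mathcal D$ are identified.*

*(ii) If every factor is detectable and $\mathbf\Lambda$ has rank $K$, the clean vectors span $\mathcal C$, which has dimension $K$. Both $K$ and $\mathcal C$ are identified.*

See Section A.1 for the proof. This is BR's rank computation, stated in terms of spans. Their matrix $\mathbf\Omega_{\mathbf Y}$ has the half-vectorized clean matrices as columns. Their $\mathbf\Gamma_{\mathbf Y}$ and $\mathbf\Phi_{\mathbf Y}$ have as columns the clean vectors for $\mathcal P=\{3\}$ and $\mathcal P=\{3,4\}$, respectively.

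### 3.2 Identification of error moments

**Kurtotic factors.** The rank of $\mathbf\Lambda$ plays no role in this case.

**Theorem 2** *Let $4\in\mathcal P$, let every factor be kurtotic, and let $\mathbf Q_{\mathcal J}$ have rank $K$. For each cumulant matrix of order 2, 3 or 4, $\mathbf M_{\mathbf U}$ is the only symmetric matrix $\mathbf E$ that vanishes on $\mathcal J$ and satisfies $\mathbf M_{\mathbf Y}-\mathbf E\in\mathcal D$. The error cumulants of the observed orders are identified.*

See Section A.2 for the proof. BR's restrictions (8)–(10) express the condition $\mathbf M_{\mathbf Y}-\mathbf E\in\mathcal D$ through a basis of the orthogonal complement of the clean matrices, so Theorem 2 is their uniqueness statement. Their Corollary 1, that $\mathbf{\Lambda\Lambda}^{\mathrm T}$ is determined, follows from (2).

**Skewed or kurtotic factors.** Let $\mathcal I_\ell=\{m: m<\ell\text{ or }(\ell,m)\in\mathcal J\}$, and let $\mathbf\Lambda_{\mathcal I_\ell}$ consist of the rows of $\mathbf\Lambda$ indexed by $\mathcal I_\ell$.

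**Theorem 3** *Let every factor be detectable, and let $\mathbf\Lambda_{\mathcal I_\ell}$ have rank $K$ for every $\ell$. Then $\mathbf\Lambda$ and $\mathbf Q_{\mathcal J}$ have rank $K$. For each cumulant matrix of order 2, 3 or 4, $\mathbf M_{\mathbf U}$ is the only symmetric matrix $\mathbf E$ that vanishes on $\mathcal J$ and for which $\mathbf M_{\mathbf Y}-\mathbf E$ has its columns in $\mathcal C$. The error cumulants of the observed orders are identified.*

See Section A.3 for the proof. The condition on the columns is BR's system (11)–(13). Taking $\mathcal P=\{3\}$ gives their Theorem 3, in which the rank of $\mathbf Q_{\mathcal J}$ is an additional hypothesis. Taking $\mathcal P=\{3,4\}$ gives the extension to mixed factors that they describe afterwards.

### 3.3 Identification of factor loadings

The following familiar fact replaces whitening and joint diagonalization.

**Lemma 1** *Let $\mathbf\Lambda$ have rank $K$. If a rival satisfies $\mathcal D\subseteq\mathcal D'$, then $K'=K$ and, after reordering, $\boldsymbol\mu_k=c_k\boldsymbol\lambda_k$ for scalars $c_k$ such that*

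$$\sum_k(c_k^2-1)\,\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T}=\mathbf\Sigma_{\mathbf U}-\mathbf\Sigma_{\mathbf U'}.\tag{7}$$

**Theorem 4** *Let $\mathbf\Lambda$ have rank $K$, and let all factors but at most one be detectable. A rival with the same error cumulants at the observed orders has the same loadings, up to column signs and order.*

See Sections A.4 and A.5 for the proofs. The choices $\mathcal P=\{4\}$, $\{3\}$ and $\{3,4\}$ give parts (i), (ii) and (iii) of BR's Theorem 4.

We can now state the result for unknown errors.

**Main Theorem** *Under Assumptions A1 and A2, suppose that one of the following holds:*

*(i) $4\in\mathcal P$, every factor is kurtotic, and $\mathbf\Lambda$ and $\mathbf Q_{\mathcal J}$ have rank $K$;*

*(ii) every factor is detectable, and $\mathbf\Lambda_{\mathcal I_\ell}$ has rank $K$ for every $\ell$.*

*Then the number of factors, the error cumulants of the observed orders, and the loadings (up to column signs and order) are identified.*

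See Section A.6 for the proof. The next corollary recovers BR's counts of the number of factors that can be identified generically.

**Corollary 1** *The rank conditions in (i) hold for Lebesgue-almost every $\mathbf\Lambda$ if $K\le\min\{J,L\}$. Those in (ii) hold for almost every $\mathbf\Lambda$ if $K\le\min_\ell\#\mathcal I_\ell$.*

Because nothing has been whitened, the argument also reaches *overcomplete* models, in which $K>L$. This last corollary goes beyond BR's theorem, and it is the only place where we rely on an outside result.

**Corollary 2** *Let $4\in\mathcal P$, let every factor be kurtotic, and let $K\le J$. Then the conclusion of the Main Theorem holds for almost every $\mathbf\Lambda$.*

Both corollaries are proved in Section A.7.

## 4 Conclusion

Under BR's conditions, the cumulants that escape the noise reveal one of two linear spaces, $\mathcal D$ or $\mathcal C$. A symmetric matrix that lies in $\mathcal D$, or has its columns in $\mathcal C$, is determined by its entries on $\mathcal J$ under the corresponding rank condition. This separates factors from errors. The rank-one elements of $\mathcal D$ give the directions of the loadings, and the covariances give their lengths. Whitening and joint diagonalization remain useful for computing estimates, but identification does not depend on them.

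## APPENDIX

## A Mathematical proofs

### A.1 Proof of Theorem 1

By (5), the clean matrices lie in $\mathcal D$ and the clean vectors lie in $\mathcal C$. Conversely, weight (5) by the entries $w_{\ell m}$ of row $k$ of a left inverse of $\mathbf Q_{\mathcal J}$:

$$\sum_{(\ell,m)\in\mathcal J}w_{\ell m}\mathbf\Omega_{\mathbf Y}(\ell,m)=\kappa_4(X_k)\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T},\qquad \sum_{(\ell,m)\in\mathcal J}w_{\ell m}\boldsymbol\gamma_{\mathbf Y}(\ell,m)=\kappa_3(X_k)\boldsymbol\lambda_k.$$

Since $\boldsymbol\lambda_k$ is in the column space of $\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T}$, both spanning claims follow. We have $\dim\mathcal D=K$ by (6), and $\dim\mathcal C=K$ in case (ii) by hypothesis.

In case (i), a rival has the same clean matrices and obeys its own version of (5), so $\mathcal D\subseteq\mathcal D'$. As $\dim\mathcal D'\le K'\le K$, we get $K'=K$ and $\mathcal D'=\mathcal D$. In case (ii), the same count applies to the clean vectors and $\mathcal C$. ∎

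### A.2 Proof of Theorem 2

By Section 2.2, $\mathbf M_{\mathbf U}$ is a solution. The difference of two solutions lies in $\mathcal D$ and vanishes on $\mathcal J$, so it is zero by (6). A rival has $\mathcal D'=\mathcal D$ by Theorem 1(i), so at the observed orders $\mathbf M_{\mathbf U'}$ is also a solution and equals $\mathbf M_{\mathbf U}$. ∎

### A.3 Proof of Theorem 3

We claim that *a symmetric matrix $\mathbf N$ that vanishes on $\mathcal J$ and has its columns in $\mathcal C$ is zero.* Otherwise, let column $\ell$ be its first nonzero column, and write it as $\mathbf\Lambda\mathbf a$. Its entry $N_{m\ell}=N_{\ell m}$ is zero if $m<\ell$, because column $m$ is zero. It is also zero if $(\ell,m)\in\mathcal J$. Thus $\mathbf\Lambda_{\mathcal I_\ell}\mathbf a=0$, so $\mathbf a=0$, a contradiction.

The matrix $\mathbf\Lambda$ has rank $K$ because its submatrix $\mathbf\Lambda_{\mathcal I_1}$ does. If $\mathbf\Lambda\operatorname{diag}(\mathbf d)\mathbf\Lambda^{\mathrm T}$ vanishes on $\mathcal J$, it is zero by the claim, and hence $\mathbf d=0$. This is (6), so $\mathbf Q_{\mathcal J}$ has rank $K$.

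By Section 2.2, $\mathbf M_{\mathbf U}$ is a solution, and by the claim the difference of two solutions is zero. A rival has $\mathcal C'=\mathcal C$ by Theorem 1(ii), so at the observed orders $\mathbf M_{\mathbf U'}$ is also a solution and equals $\mathbf M_{\mathbf U}$. ∎

### A.4 Proof of Lemma 1

As $\mathbf\Lambda$ has a left inverse, the rank of $\sum_kd_k\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T}=\mathbf\Lambda\operatorname{diag}(\mathbf d)\mathbf\Lambda^{\mathrm T}$ is the number of nonzero $d_k$. Consequently,

$$\dim\mathcal D=K,\ \text{ and each rank-one element of }\mathcal D\text{ is a multiple of some }\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T}.\tag{8}$$

Since $\mathcal D\subseteq\mathcal D'$ and $K'\le K$, we have $K'=K$ and the matrices $\boldsymbol\mu_j\boldsymbol\mu_j^{\mathrm T}$ form a basis of $\mathcal D$. By (8), each is a multiple of some $\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T}$, and by linear independence no $k$ occurs twice. So $\boldsymbol\mu_k=c_k\boldsymbol\lambda_k$ after reordering. Subtracting (2) from its counterpart for the rival gives (7). ∎

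### A.5 Proof of Theorem 4

At the observed orders, the left-hand sides of (2)–(4) are the same in both models, so they belong to $\mathcal D'$. Let $(a_1,\dots,a_L)$ be row $k$ of a left inverse of $\mathbf\Lambda$. Summing (3) with weights $a_\ell$, or (4) with weights $a_\ell a_m$, shows that $\kappa_p(X_k)\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T}\in\mathcal D'$ for $p\in\mathcal P$.

Hence $\mathcal D'$ contains all the matrices $\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T}$ but at most one. By (2) it contains their sum, so it contains them all. Lemma 1 applies, and the right-hand side of (7) is zero. Thus $c_k^2=1$ for every $k$. ∎

### A.6 Proof of the Main Theorem

(i) By Theorem 1(i), a rival has $K'=K$ and $\mathcal D'=\mathcal D$, so Lemma 1 applies. The right-hand side of (7) vanishes on $\mathcal J$, and (6) gives $c_k^2=1$ for every $k$. This identifies the loadings. Theorem 2 identifies the error cumulants.

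(ii) Theorem 3 identifies the error cumulants and shows that $\mathbf\Lambda$ has rank $K$. Theorem 4 then identifies the loadings, and with them $K$. ∎

### A.7 Proofs of the corollaries

**Corollary 1.** Minors are polynomials in $\mathbf\Lambda$, so each full-rank condition holds almost everywhere once it holds at one point. For $\mathbf\Lambda$ and $\mathbf\Lambda_{\mathcal I_\ell}$, such a point exists whenever there are at least $K$ rows. For $\mathbf Q_{\mathcal J}$ with $K\le J$, choose distinct pairs $(\ell_k,m_k)\in\mathcal J$ and set $\boldsymbol\lambda_k=\mathbf e_{\ell_k}+\mathbf e_{m_k}$, a sum of two coordinate vectors. The chosen rows of $\mathbf Q_{\mathcal J}$ then form the identity matrix. ∎

**Corollary 2.** Kileel and Pereira (2019, Proposition 3.2 with $n=2$) derive the following from the trisecant lemma: if $K\le L(L-1)/2$, then for almost every $\mathbf\Lambda$ the only rank-one elements of $\mathcal D$ are multiples of the $\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T}$. This applies because $K\le J\le L(L-1)/2$. We have just seen that $\mathbf Q_{\mathcal J}$ has rank $K$ almost everywhere, so (6) and (8) both hold almost everywhere. The proofs of Lemma 1 and of case (i) of the Main Theorem use the rank of $\mathbf\Lambda$ only through (8), so they apply unchanged. ∎

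## References

Numbered statements are cited from the July 2008 revision of [1] and from the arXiv texts of [8] and [10].

[1] BONHOMME, S., and J.-M. ROBIN (2009): "Consistent Noisy Independent Component Analysis," *Journal of Econometrics*, 149, 12-25.

[2] CARDOSO, J.-F. (1991): "Super-Symmetric Decomposition of the Fourth-Order Cumulant Tensor. Blind Identification of More Sources than Sensors," *Proc. ICASSP-91*, 3109-3112.

[3] COMON, P. (1994): "Independent Component Analysis, a New Concept?," *Signal Processing*, 36(3), 287-314.

[4] DE LATHAUWER, L., J. CASTAING, and J.-F. CARDOSO (2007): "Fourth-Order Cumulant-Based Blind Identification of Underdetermined Mixtures," *IEEE Transactions on Signal Processing*, 55(6), 2965-2973.

[5] GUO, B., J. NIE, and Z. YANG (2021): "Learning Diagonal Gaussian Mixture Models and Incomplete Tensor Decompositions," arXiv:2102.04500.

[6] HARSHMAN, R.A. (1970): "Foundations of the PARAFAC Procedure," *UCLA Working Papers in Phonetics*, 16, 1-84.

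[7] JIANG, Z. (2025): "Identification and Estimation of Simultaneous Equation Models Using Higher-Order Cumulant Restrictions," arXiv:2501.06777.

[8] KILEEL, J., and J.M. PEREIRA (2019): "Subspace Power Method for Symmetric Tensor Decomposition and Generalized PCA," arXiv:1912.04007.

[9] MESTERS, G., and P. ZWIERNIK (2024): "Non-Independent Components Analysis," *Annals of Statistics*, 52; arXiv:2206.13668.

[10] WANG, K., and A. SEIGAL (2026): "Identifiability of Overcomplete Independent Component Analysis," *Bernoulli*, 32(3), 1713-1736; arXiv:2401.14709.
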